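\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{float}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage[colorlinks]{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Lemma,numberwithin=section]{lemma}
\declaretheorem[name=Assumption,numberwithin=section]{assumption}
\declaretheorem[name=Remark,numberwithin=section,style=remark]{remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Qp}{Q^{\perp}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Proj}{Proj}
\allowdisplaybreaks

\title{A Rank-One Primal-Dual Splitting Algorithm with an $\mathcal O(1/k)$ Rate\\ for Generic Semidefinite Programs of Any Rank}
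\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper analyzes the Primal-Dual Hybrid Gradient method (PDHG) for semidefinite programming (SDP) when every projection onto the semidefinite cone is rounded to rank $r$. We allow any $r\ge1$, including values far below the rank of the solution, for which the primal iterates cannot converge to a solution. We prove that if the primal stepsize grows like $\sqrt k$, then on every strictly feasible SDP with a unique and strictly complementary primal-dual solution, the averaged iterate has infeasibility and objective error $\mathcal O(1/k)$ from any starting point. This is the classical rate of PDHG with exact projections, obtained with one approximate eigenvector per iteration. The same stepsizes give $\mathcal O(k^{-3/4})$ without primal uniqueness and $\mathcal O(k^{-1/2})$ under strict feasibility alone. Lower bounds show that the rate $1/k$ is exact, that slower stepsize growth loses it, and that every constant stepsize can fail.
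\end{abstract}

\section{Introduction}
Semidefinite programming (SDP) supplies some of the strongest tractable relaxations in combinatorial optimization, statistics and machine learning. Its variable is an $n\times n$ matrix. In large applications such a matrix is too expensive to factor, and often too expensive to store.

First-order methods avoid the Newton systems of interior-point methods. The Primal-Dual Hybrid Gradient method (PDHG) \cite{CP} solves no linear system at all. Its averaged iterates converge at rate $\mathcal O(1/k)$, and near a strictly complementary solution it converges linearly \cite{Jiang}. Wang, Lan and Ye \cite{WLY} derived an adaptive version for SDP from non-stationary Douglas-Rachford splitting \cite{LT,OV}, for bounded stepsizes of summable variation. The remaining cost is one projection onto the semidefinite cone per iteration. Implementations therefore \emph{round} the projection by keeping only $r$ leading eigenpairs \cite{SGV}. The experiments of \cite{WLY} take $r=\log n$ regardless of the rank of the solution, although the analysis there is for exact projections.

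Existing theory says little about such a choice. Analyses of inexact PDHG need projection errors that tend to zero, so the rank must grow until it reaches that of the solution \cite{RC,PW}. Guarantees for low-rank extragradient steps \cite{GK} and for primal recovery by approximate complementarity \cite{DYCTU} also need a working rank at least that of the solution. For methods that run with a smaller fixed rank, the best bound we know for primal infeasibility and objective error $\epsilon$ is $\mathcal O(\epsilon^{-2})$ iterations. This is the bound for the conditional gradient augmented Lagrangian method \cite{YTFUC}, although faster convergence is observed in practice. It is also the bound for the spectral bundle method under strict complementarity \cite[Theorem 3.1]{DG}, whose linear rate again requires capturing the rank. See \cite{LHXGY} for a recent bound of the same order under quadratic growth.

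We show that rounded PDHG needs no relation between $r$ and the rank of the solution. The only change is in the stepsizes: the primal one grows like $\sqrt k$, and the product of the two stays fixed (Algorithm~\ref{alg}). If the solution is unique and strictly complementary, as it is for almost all data \cite{AHO}, the averaged iterate reaches error $\epsilon$ in $\mathcal O(1/\epsilon)$ iterations, even for $r=1$ (Theorem~\ref{thm:main}). The algorithm uses no estimate of the rank, the trace or an eigenvalue gap, and the absolute tolerance of its eigensolver never has to be tightened. Theorem~\ref{thm:lower} shows that both the rate and the growth $\sqrt k$ are sharp, and that no constant stepsize is safe.

Several ideas in the proof have earlier sources. In herding \cite{Welling,CWS}, an average of extreme points matches given moments to order $1/k$ because an accumulated residual stays bounded. A related effect gives $\mathcal O(1/\epsilon)$ bounds for dual subgradient methods when the dual function is locally polyhedral \cite{SHN}. The dual of an SDP is in general sharp in some directions and only quadratic in others. We separate these directions as in $\mathcal{VU}$-theory \cite{LOS} and in the two-time-scale analysis of subgradient methods near an active manifold \cite{DDJ}. The main new step is an energy inequality for the quadratic directions, in which the rounding error is smaller than in the usual PDHG inequality by a factor of the primal stepsize.

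\section{Algorithms and Convergence}
\subsection{Notation}
Let $\mathbb S^n$ be the symmetric $n\times n$ matrices with the trace inner product. Norms of matrices are Frobenius norms. Given $C\in\mathbb S^n$, $b\in\mathbb R^m$ and a linear map $\A\colon\mathbb S^n\to\mathbb R^m$ with adjoint $\A^T$, we consider
\begin{equation}\label{sdp}
f^*=\min_{X\in\mathbb S^n}\ \ip CX\quad\text{s.t.}\quad \A(X)=b,\quad X\succeq0.
\end{equation}
We scale $\A$ and $b$ so that $\norm{\A(X)}\le\norm X$ for all $X$. The dual slack of $y\in\mathbb R^m$ is $S(y)=C+\A^T(y)$, and the error of $X\succeq0$ is
\[
\err(X)=\norm{\A(X)-b}+|\ip CX-f^*|.
\]

\begin{assumption}[Strict feasibility]\label{ass}
The map $\A$ is surjective, and there are $X^\circ\succ0$ and $y^\circ$ with $\A(X^\circ)=b$ and $S(y^\circ)\succ0$.
\end{assumption}

Under this assumption there are primal and dual solutions $X^*$ and $y^*$. They are characterized by $\A(X^*)=b$, $X^*\succeq0$, $S^*\coloneqq S(y^*)\succeq0$ and $S^*X^*=0$. The pair is \emph{strictly complementary} if $\rank X^*+\rank S^*=n$.

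If $Z\in\mathbb S^n$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $q_1,\dots,q_n$, its rank-$r$ rounded projection is
\[
\Proj^r(Z)=\sum_{i=1}^r\max\{\lambda_i,0\}\,q_iq_i^T.
\]
Ties may be broken arbitrarily.

\subsection{Rounded PDHG with Growing Stepsizes}
Algorithm~\ref{alg} is the adaptive PDHG iteration of \cite{WLY} with a rounded projection and an unbounded primal stepsize. The symmetric matrix $\Delta^k$ is the backward error of the eigensolver, and is zero when the eigenpairs are exact.

\begin{algorithm}[H]
\begin{algorithmic}
\STATE \textbf{Input:} $X^0\succeq0$, $y^0$, $r\in\{1,\dots,n\}$, and stepsizes $\alpha_k=a(k+1)^\gamma$ (default: $a=1$, $\gamma=\frac12$)
\FOR{$k=0,1,2,\dots$}
\STATE $X^{k+1}\leftarrow\Proj^r\big(X^k-\alpha_kS(y^k)+\Delta^k\big)$
\STATE $\beta_{k+1}\leftarrow1/\alpha_{k+1}$ and $\theta_{k+1}\leftarrow\alpha_{k+1}/\alpha_k$
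\STATE $y^{k+1}\leftarrow y^k+\beta_{k+1}\big(\A(X^{k+1}+\theta_{k+1}(X^{k+1}-X^k))-b\big)$
\ENDFOR
\STATE \textbf{Output after $K$ iterations:} $\bar X^K=\frac{2}{K(K+1)}\sum_{k=1}^KkX^k$ and $y^K$
\end{algorithmic}
\caption{Rank-$r$ PDHG for SDP}
\label{alg}
\end{algorithm}

The state of the iteration is $y^k$ together with a factor of $X^k$, which is $\mathcal O(m+nr)$ numbers. The average may have high rank, but it is never fed back into the iteration. It can be streamed out, sketched as in \cite{YTFUC}, or sampled as in Section~\ref{sec:examples}.

\begin{restatable}{theorem}{ThMain}\label{thm:main}
Let Assumption~\ref{ass} hold. Run Algorithm~\ref{alg} from any starting point, with any $r\ge1$, $a>0$ and $\gamma\in(0,1)$, and with $\sup_k\norm{\Delta^k}<\infty$.
\begin{enumerate}
\item[(a)] We have $\err(\bar X^K)=\mathcal O(K^{-\min\{\gamma,1-\gamma\}})$.
\item[(b)] If there is a strictly complementary pair and the dual solution is unique, then $\err(\bar X^K)=\mathcal O(K^{-\min\{2\gamma,1-\gamma/2\}})$.
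\item[(c)] If in addition the primal solution is unique, then
\[
\err(\bar X^K)=\mathcal O(K^{-\min\{2\gamma,1\}}),\qquad \norm{\bar X^K-X^*}+\norm{y^K-y^*}=\mathcal O(K^{-\gamma}).
\]
\end{enumerate}
For $\gamma=\frac12$, the three bounds on $\err(\bar X^K)$ are $\mathcal O(K^{-1/2})$, $\mathcal O(K^{-3/4})$ and $\mathcal O(K^{-1})$.
\end{restatable}

The default stepsizes attain all three rates without knowing which case holds. The constants depend on the instance. For $\gamma=\frac12$, the constant in (c) is polynomial in $n$ and in standard condition measures (Remark~\ref{rem:const}).

We outline the proof, which is given in the Appendix. When $r<\rank X^*$, the rounding errors do not tend to zero. Inserted into the usual PDHG inequality, they give an error of order $\alpha_K/K+1/\alpha_K$, which is part (a). To improve both terms, we split the dual space in two.
\begin{itemize}
\item In the directions that change the slack on the range of $X^*$, the restoring force is strong. The dual iterate oscillates there with amplitude $\mathcal O(1/\alpha_k)$. As a result, a bounded number of consecutive primal iterates already average to a matrix close to $X^*$.
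\item In the remaining directions the restoring force is weak, but so is the effect of rounding. A single low-rank iterate supplies curvature in only some of these directions. A window of iterates supplies it in all of them, because its average is close to $X^*$.
\end{itemize}
Together these give $\norm{y^k-y^*}=\mathcal O(1/\alpha_k)$ and an error of order $1/K+1/\alpha_K^2$.

\subsection{Lower Bounds}
Both terms in $1/K+1/\alpha_K^2$ are necessary. For the second we use the following problem, where $n=4r$ and $X$ is divided into four blocks of order $2r$:
\begin{equation}\label{hard}
\min_{X\succeq0}\ \tr X_{22}\quad\text{s.t.}\quad\tfrac1{10}\big(9X_{11}+3X_{12}+3X_{21}+X_{22}\big)=I.
\end{equation}
Here $\mathbb S^{2r}$ is identified isometrically with $\mathbb R^m$.

\begin{restatable}{theorem}{ThLower}\label{thm:lower}
Fix $r\ge1$ and let $\Delta^k=0$ for all $k$.
\begin{enumerate}
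\item[(a)] If Assumption~\ref{ass} holds and every primal solution has rank greater than $r$, then $\limsup_KK\err(\bar X^K)>0$ for every sequence of stepsizes.
\item[(b)] Problem \eqref{hard} satisfies the hypotheses of Theorem~\ref{thm:main}(c). On this problem, $\liminf_KK^{2\gamma}\err(\bar X^K)>0$ for all $a>0$, all $\gamma\in(0,1)$ and all starting points.
\item[(c)] For every constant stepsize $\alpha_k=\alpha>0$, there is a starting point from which Algorithm~\ref{alg} on \eqref{hard} has period two and $\inf_K\err(\bar X^K)>0$.
\end{enumerate}
\end{restatable}

Thus the exponent $\min\{2\gamma,1\}$ in Theorem~\ref{thm:main}(c) is exact for every $\gamma\in(0,1)$.

\section{Examples and Discussion}\label{sec:examples}
We report no numerical experiments. Instead we check the hypotheses on the three problem classes tested in \cite{WLY}.
\begin{enumerate}
\item \textbf{Random generation.} Strict complementarity and uniqueness of both solutions fail only on a null set of strictly feasible data \cite{AHO}. If $(C,\A,b)$ has a density, then almost surely Theorem~\ref{thm:main}(c) applies whenever Assumption~\ref{ass} holds.

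\item \textbf{Maximum cut.} Here $\A(X)=\operatorname{diag}(X)$ and $b=\mathbf 1$, so Assumption~\ref{ass} holds. The dual solution is always unique, because $\operatorname{Diag}(v)X^*=0$ forces $v=0$. Over any compact convex set, for almost every $C$, the minimizer is unique and $-C$ lies in the relative interior of its normal cone \cite{DL}. In this example the normal cone is $\{\A^T(y)-S: y\in\mathbb R^m,\ S\succeq0,\ SX^*=0\}$, so the latter property is strict complementarity. Rank-one PDHG therefore has rate $\mathcal O(1/K)$ for almost every cost matrix.

Hyperplane rounding needs only a sample $\zeta^K\sim\mathcal N(0,\bar X^K)$. As in \cite{SNS}, it can be maintained in $n$ numbers by setting $\zeta^{k+1}=\sqrt{k/(k+2)}\,\zeta^k+\sqrt{2/(k+2)}\,\zeta$ with a fresh $\zeta\sim\mathcal N(0,X^{k+1})$.

\item \textbf{Sensor network localization.} The relaxation of a uniquely localizable network has no strictly feasible point, so our theorems do not cover it.
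\end{enumerate}

In Theorem~\ref{thm:main}, the choice $\gamma=\frac12$ gives the best bound in (a) and the optimal error in (c). A larger $\gamma$ weakens (a), but brings the rate for the distance to $(X^*,y^*)$ arbitrarily close to $1/K$. We do not know whether the exponents in (a) and (b) are tight, or what the exact rate is under strict complementarity when the dual solution is not unique.

\appendix
\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:main}}
\ThMain*
\begin{proof}
The letters $c$ and $\kappa$ denote positive constants that do not depend on the iteration index and may change from line to line. We write $x\lesssim x'$ for $x\le cx'$. The stepsizes increase to infinity and satisfy $\alpha_{k+1}/\alpha_k=1+\mathcal O(1/k)$, $\alpha_{2k}\lesssim\alpha_k$ and $\alpha_k=o(k)$. Two elementary facts about sequences, Lemmas~\ref{lem:rec} and~\ref{lem:avg}, follow the proof.

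Fix a solution pair $(X^*,y^*)$, strictly complementary in parts (b) and (c). Put
\[
g^k=\A(X^k)-b,\qquad t_k=\tr X^k,\qquad s_k=\ip{S^*}{X^k}\ge0,\qquad w^k=y^k-g^k/\alpha_k.
\]
The dual update is equivalent to
\begin{equation}\label{w}
w^{k+1}=w^k+g^{k+1}/\alpha_k.
\end{equation}
Summation by parts therefore gives, for $K\le K'$,
\begin{equation}\label{sumg}
\Big\lVert\sum_{k=K+1}^{K'}g^k\Big\rVert\le2\alpha_{K'}\max_{K\le k\le K'}\norm{w^k-y^*}.
\end{equation}
The same holds after applying a fixed orthogonal projection to $g^k$ and $w^k-y^*$. We also have
\begin{equation}\label{obj}
\ip CX-f^*=\ip{S^*}X-\ip{y^*}{\A(X)-b}.
\end{equation}
By \eqref{obj} and Lemma~\ref{lem:avg}, the bound $\err(\bar X^K)\lesssim K^{\rho-1}$ with $\rho\ge0$ follows once we show
\begin{equation}\label{goal}
\Big\lVert\sum_{k=K+1}^{K'}g^k\Big\rVert+\sum_{k=K+1}^{K'}s_k\lesssim K^\rho\qquad\text{for large $K$ and all $K'\in[K,2K]$}.
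\end{equation}

\medskip\noindent\textbf{Step 1: an energy inequality.}
Split the matrix being rounded into its retained, discarded positive, and negative spectral parts:
\begin{equation}\label{split}
X^k-\alpha_kS(y^k)+\Delta^k=X^{k+1}+N^k-M^k.
\end{equation}
Here $M^k,N^k\succeq0$ and $M^kX^{k+1}=N^kX^{k+1}=0$. No discarded eigenvalue exceeds a retained one, so $N^k\preceq t_{k+1}I$. Since $\norm{g^k}\lesssim1+t_k$, it follows that
\begin{equation}\label{SM}
\norm{\alpha_kS(w^k)-M^k}\lesssim1+t_k+t_{k+1}.
\end{equation}
For $X$ with $\A(X)=b$ and any $y$, define
\[
E_k(X,y)=\frac{2\norm{X^k-X}^2-\norm{g^k}^2}{4\alpha_k^2}+\frac12\norm{w^k-y}^2.
\]
The numerator lies between $\norm{X^k-X}^2$ and $2\norm{X^k-X}^2$. We claim that
\begin{equation}\label{energy}
\begin{split}
\alpha_k^2\big(E_{k+1}(X,y)-E_k(X,y)\big)\le{}&-\alpha_k\ip{S(y)}{X^{k+1}-X}-\ip{M^k}X\\
&-\tfrac14\norm{g^{k+1}}^2+c(1+t_{k+1}),
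\end{split}
\end{equation}
where $c$ depends on $X$ but not on $y$.

Let $D^k=X^{k+1}-X^k$. By \eqref{split} and \eqref{w},
\begin{align*}
\tfrac12\norm{X^{k+1}-X}^2-\tfrac12\norm{X^k-X}^2={}&-\alpha_k\ip{S(y)}{X^{k+1}-X}-\alpha_k\ip{w^k-y}{g^{k+1}}-\ip{g^k}{g^{k+1}}\\
&-\ip{M^k}X+\ip{N^k}X+\ip{\Delta^k}{X^{k+1}-X}-\tfrac12\norm{D^k}^2,\\
\tfrac{\alpha_k^2}2\big(\norm{w^{k+1}-y}^2-\norm{w^k-y}^2\big)={}&\alpha_k\ip{w^k-y}{g^{k+1}}+\tfrac12\norm{g^{k+1}}^2.
\end{align*}
The terms with $N^k$ and $\Delta^k$ are at most $c(1+t_{k+1})$. Since $\norm{g^{k+1}-g^k}\le\norm{D^k}$,
\[
\tfrac12\norm{g^{k+1}}^2-\ip{g^k}{g^{k+1}}-\tfrac12\norm{D^k}^2\le-\tfrac12\norm{g^k}^2.
\]
Add the two identities, add $\frac14\norm{g^k}^2-\frac14\norm{g^{k+1}}^2$ to both sides, and use $\alpha_{k+1}\ge\alpha_k$. This proves \eqref{energy}.

\medskip\noindent\textbf{Step 2: the dual iterates are bounded.}
Let $\kappa_0=\frac14\min\{\lambda_{\min}(X^\circ),\lambda_{\min}(S(y^\circ))\}$ and $H_k=E_k(X^\circ,y^\circ)+\kappa_0t_k/\alpha_k$. For large $k$, \eqref{energy} gives
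\[
\alpha_k^2(H_{k+1}-H_k)\le c\alpha_k-\kappa_0\alpha_k(t_k+t_{k+1})-\kappa_0\tr M^k.
\]
Because $\A^T$ is injective, \eqref{SM} gives $\alpha_k\sqrt{H_k}\lesssim\alpha_k+t_k+t_{k+1}+\tr M^k$. Hence
\[
H_{k+1}\le H_k+(c-\kappa\sqrt{H_k})/\alpha_k
\]
for large $k$, and $H_k$ is bounded by Lemma~\ref{lem:rec}(i). Using \eqref{SM} again, we obtain
\begin{equation}\label{crude}
\norm{w^k}\lesssim1,\qquad t_k\lesssim\alpha_k,\qquad\norm{M^k}\lesssim\alpha_k.
\end{equation}

\medskip\noindent\textbf{Step 3: proof of (a).}
Since $S(y^\circ)\succ0$ and $\ip{S(y^\circ)}{X^k}=s_k+\ip{y^\circ-y^*}{g^k+b}$, we have
\begin{equation}\label{trace}
t_k\lesssim1+\norm{g^k}+s_k.
\end{equation}
Thus, for each fixed $L>0$, there is a $c$ such that for large $k$,
\begin{equation}\label{absorb}
Lt_{k+1}\le c+\tfrac14\norm{g^{k+1}}^2+\tfrac14\alpha_ks_{k+1}.
\end{equation}
Define
\[
F_k(u)=E_k(X^*,y^*+u)+\frac{t_k}{\alpha_k^2},\qquad h_k=1+t_k+t_{k+1}+\ip{M^k}{X^*}.
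\]
Combining \eqref{energy} with \eqref{absorb} gives, for large $k$,
\begin{equation}\label{F0}
\alpha_k^2\big(F_{k+1}(0)-F_k(0)\big)\le c-h_k-\tfrac12\alpha_ks_{k+1}.
\end{equation}
By \eqref{crude}, $F_k(0)$ is bounded. Dividing \eqref{F0} by $\alpha_k^2$ and summing yields $\sum_{k=K+1}^{2K}s_k\lesssim\alpha_K+K/\alpha_K$. By \eqref{sumg}, the first term of \eqref{goal} is $\mathcal O(\alpha_K)$. So \eqref{goal} holds with $\rho=\max\{\gamma,1-\gamma\}$, which proves (a).

\medskip\noindent\textbf{Step 4: a first rate for the dual iterates.}
From now on assume the hypotheses of (b). Let $Q$ be the orthogonal projector onto $\operatorname{range}X^*=\ker S^*$, and let $\Qp=I-Q$. Strict complementarity gives
\begin{equation}\label{blocks}
\tr(QM^k)\lesssim\ip{M^k}{X^*},\qquad\tr(\Qp X^k)\lesssim s_k,\qquad\norm{X^k\Qp}^2\le t_k\tr(\Qp X^k)\lesssim t_ks_k.
\end{equation}
If $\A^T(v)Q=0$, then for small $\varepsilon$ the matrix $S(y^*+\varepsilon v)$ is positive semidefinite and annihilates $X^*$. Dual uniqueness then forces $v=0$. Therefore
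\begin{equation}\label{inj}
\norm v\lesssim\norm{\A^T(v)Q}\lesssim\norm{\A^T(v)X^*}\qquad(v\in\mathbb R^m).
\end{equation}
Apply this to $v=w^k-y^*$, for which $\A^T(v)Q=S(w^k)Q$. By \eqref{SM}, \eqref{crude} and \eqref{blocks},
\[
\alpha_k^2F_k(0)\lesssim(1+t_k+t_{k+1})^2+\norm{M^kQ}^2\le(1+t_k+t_{k+1})^2+\norm{M^k}\tr(QM^k)\lesssim\alpha_kh_k.
\]
So \eqref{F0} implies $F_{k+1}(0)\le(1-\kappa/\alpha_k)F_k(0)+c/\alpha_k^2$ for large $k$. Lemma~\ref{lem:rec}(ii) gives
\begin{equation}\label{half}
F_k(0)\lesssim\alpha_k^{-1},\qquad\norm{w^k-y^*}\lesssim\alpha_k^{-1/2}.
\end{equation}

\medskip\noindent\textbf{Step 5: the sharp directions.}
Let $\mathcal U=\{u\in\mathbb R^m:Q\A^T(u)Q=0\}$ and $\mathcal V=\mathcal U^\perp$. Write
\[
w^k-y^*=u^k+v^k,\qquad u^k\in\mathcal U,\quad v^k\in\mathcal V.
\]
For $u\in\mathcal U$ we have $\ip u{g^k}=\ip{\A^T(u)}{X^k}=\ip{\A^T(u)}{X^k-QX^kQ}$. By \eqref{blocks}, the projection of $g^k$ onto $\mathcal U$ therefore satisfies
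\begin{equation}\label{gU}
\norm{P_{\mathcal U}g^k}\lesssim\sqrt{t_ks_k}.
\end{equation}

Apply \eqref{energy} at $(X^*,y^*+u^k)$. Compared with Step 3, the right-hand side has one more term. By \eqref{half} and \eqref{gU}, it satisfies
\[
-\alpha_k\ip{u^k}{g^{k+1}}\le c\sqrt{\alpha_kt_{k+1}s_{k+1}}\le\tfrac14\alpha_ks_{k+1}+c^2t_{k+1}.
\]
The last term is absorbed by \eqref{absorb}. Also $F_{k+1}(u^{k+1})\le F_{k+1}(u^k)$, because $u^{k+1}$ minimizes $F_{k+1}$ over $\mathcal U$. Hence $G_k=\alpha_k^2F_k(u^k)$ satisfies, for large $k$,
\[
G_{k+1}\le(\alpha_{k+1}/\alpha_k)^2(G_k+c-h_k).
\]
By \eqref{half}, $G_k\le\alpha_k^2F_k(0)\lesssim\alpha_k$. The factor $(\alpha_{k+1}/\alpha_k)^2$ thus adds at most $\mathcal O(\alpha_k/k)$, and $G_{k+1}\le G_k+c-h_k$ with a larger $c$.

The map $v\mapsto Q\A^T(v)Q$ is injective on $\mathcal V$ and sends $v^k$ to $QS(w^k)Q$. By \eqref{SM} and \eqref{blocks}, $\alpha_k\norm{v^k}\lesssim h_k$. Since $G_k\lesssim(1+t_k)^2+\alpha_k^2\norm{v^k}^2$, we get $\sqrt{G_k}\lesssim h_k$. Lemma~\ref{lem:rec}(i) now shows that $G_k$ is bounded, that is,
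\begin{equation}\label{fast}
\norm{X^k}\lesssim1,\qquad\norm{v^k}\lesssim1/\alpha_k.
\end{equation}

\medskip\noindent\textbf{Step 6: the quadratic directions, and proof of (b).}
Multiply \eqref{split} on the right by $X^{k+1}$. This removes both $M^k$ and the rounding error $N^k$. With $B^k=\A^T(u^k)$, we obtain
\begin{equation}\label{eig}
(S^*+B^k)X^{k+1}=\Gamma^kX^{k+1},\qquad\Gamma^k=\frac{\Delta^k-D^k-\A^T(g^k)}{\alpha_k}-\A^T(v^k).
\end{equation}
By \eqref{fast}, $\norm{\Gamma^k}\lesssim1/\alpha_k$. Multiply \eqref{eig} by $\Qp$, take the trace, and use $\norm{X^{k+1}\Qp}\lesssim\sqrt{s_{k+1}}$. This gives
\begin{equation}\label{tr}
\big|s_{k+1}+\tr(\Qp B^kX^{k+1})\big|\lesssim\sqrt{s_{k+1}}/\alpha_k.
\end{equation}
In particular,
\begin{equation}\label{s}
\sqrt{s_{k+1}}\lesssim\norm{u^k}+1/\alpha_k.
\end{equation}

Since $QB^kQ=0$, we have $B^k=\Qp B^k+B^k\Qp-\Qp B^k\Qp$. By \eqref{tr} and \eqref{blocks},
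\begin{align*}
\ip{u^k}{g^{k+1}}=\ip{B^k}{X^{k+1}}&=2\tr(\Qp B^kX^{k+1})-\ip{B^k}{\Qp X^{k+1}\Qp}\\
&\le-\big(2-c\norm{u^k}\big)s_{k+1}+c\sqrt{s_{k+1}}/\alpha_k.
\end{align*}
By \eqref{w}, $u^{k+1}=u^k+P_{\mathcal U}g^{k+1}/\alpha_k$. Expand the square and use \eqref{gU}, the fact that $u^k\to0$, and Young's inequality. For large $k$ this yields
\begin{equation}\label{slow}
\norm{u^{k+1}}^2\le\norm{u^k}^2-\frac{s_{k+1}}{\alpha_k}+\frac c{\alpha_k^3}.
\end{equation}
The error term here is of order $\alpha_k^{-3}$, whereas the recursion for $F_k(0)$ has one of order $\alpha_k^{-2}$.

Summing \eqref{slow} and using \eqref{half} gives
\begin{equation}\label{sums}
\sum_{k=K+1}^{2K}s_k\lesssim1+K/\alpha_K^2.
\end{equation}
By \eqref{sumg} and \eqref{half}, the first term of \eqref{goal} is $\mathcal O(\sqrt{\alpha_K})$. So \eqref{goal} holds with $\rho=\max\{\gamma/2,1-2\gamma\}$, which proves (b).

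\medskip\noindent\textbf{Step 7: proof of (c).}
Assume that $X^*$ is unique. If $D=QDQ$ is symmetric and $\A(D)=0$, then $X^*+\varepsilon D$ is optimal for small $\varepsilon$, so $D=0$. Consequently
\begin{equation}\label{primal}
\norm{X-X^*}\lesssim\norm{\A(X)-b}+\norm{X\Qp}\qquad(X\in\mathbb S^n).
\end{equation}
For $1\le T\le k$, let $\hat X^k=\frac1T\sum_{j=1}^TX^{k+j}$. The $\mathcal V$-component of $\A(\hat X^k)-b$ is $\mathcal O(1/T)$, by the projected form of \eqref{sumg} and by \eqref{fast}. Its $\mathcal U$-component and $\hat X^k\Qp$ are $\mathcal O(\alpha_k^{-1/2})$, by \eqref{blocks}, \eqref{half}, \eqref{gU} and \eqref{s}. Hence
\begin{equation}\label{window}
\norm{\hat X^k-X^*}\le c\big(1/T+\alpha_k^{-1/2}\big),
\end{equation}
with $c$ independent of $T$. By \eqref{inj} and \eqref{window}, we can fix $T$ so that
\[
\norm u\lesssim\norm{\A^T(u)\hat X^k}\qquad\text{for all $u$ and all large $k$}.
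\]
Constants may now depend on this $T$.

For $k\le j<k+T$, equations \eqref{w} and \eqref{fast} give $\norm{u^j-u^k}\lesssim1/\alpha_k$. Moreover, \eqref{eig} gives
\[
\norm{\A^T(u^j)X^{j+1}}\le\norm{S^*X^{j+1}}+\norm{\Gamma^jX^{j+1}}\lesssim\sqrt{s_{j+1}}+1/\alpha_k.
\]
Averaging over the window, we find
\[
\norm{u^k}^2\lesssim\norm{\A^T(u^k)\hat X^k}^2\lesssim\sum_{j=1}^Ts_{k+j}+\frac1{\alpha_k^2}.
\]
Sum \eqref{slow} over the same window and insert this bound. For large $k$,
\[
\norm{u^{k+T}}^2\le\Big(1-\frac\kappa{\alpha_k}\Big)\norm{u^k}^2+\frac c{\alpha_k^3}.
\]
Lemma~\ref{lem:rec}(ii) gives $\norm{u^k}\lesssim1/\alpha_k$. Together with \eqref{fast} and \eqref{s}, this shows
\[
\norm{w^k-y^*}+\norm{y^k-y^*}\lesssim1/\alpha_k,\qquad s_k\lesssim1/\alpha_k^2.
\]

By \eqref{sumg}, the first term of \eqref{goal} is now bounded. With \eqref{sums}, this gives \eqref{goal} for $\rho=\max\{0,1-2\gamma\}$, which is the error bound in (c). Lemma~\ref{lem:avg} also gives $\norm{\A(\bar X^K)-b}\lesssim1/K$. Averaging $\norm{X^k\Qp}\lesssim1/\alpha_k$ gives $\norm{\bar X^K\Qp}\lesssim K^{-\gamma}$. The bound on $\norm{\bar X^K-X^*}$ then follows from \eqref{primal}.
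\end{proof}

\begin{lemma}\label{lem:rec}
Let $x_k\ge0$, $c,\kappa>0$, and $\alpha_k=a(k+1)^\gamma$ with $a>0$ and $0<\gamma<1$.
\begin{enumerate}
\item[(i)] If $x_{k+1}\le x_k+\eta_k(c-\kappa\sqrt{x_k})$ with $\eta_k\in[0,1]$ for large $k$, then $x_k$ is bounded.
\item[(ii)] Fix $q>0$ and an integer $T\ge1$. If $x_{k+T}\le(1-\kappa/\alpha_k)x_k+c\alpha_k^{-q-1}$ for large $k$, then $x_k\lesssim\alpha_k^{-q}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), $x_{k+1}\le\max\{x_k,\,c^2/\kappa^2+c\}$ for large $k$. In (ii), put $z_k=\alpha_k^qx_k$. We have $(\alpha_{k+T}/\alpha_k)^q=1+\mathcal O(1/k)$ and $1/k=o(1/\alpha_k)$. So for large $k$,
\[
z_{k+T}\le\Big(1-\frac\kappa{2\alpha_k}\Big)z_k+\frac{2c}{\alpha_k}\le\max\{z_k,4c/\kappa\}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:avg}
Let $\rho\ge0$, and let $e^k$ be vectors with $\norm{\sum_{k=K+1}^{K'}e^k}\lesssim K^\rho$ for large $K$ and all $K'\in[K,2K]$. Then $\norm{\sum_{k=1}^Kke^k}\lesssim K^{1+\rho}$.
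\end{lemma}
\begin{proof}
After enlarging the constant, the hypothesis holds for all $K\ge1$. Put $\sigma_j=\sum_{k=K+1}^je^k$. Then
\[
\sum_{k=K+1}^{K'}ke^k=K'\sigma_{K'}-\sum_{j=K+1}^{K'-1}\sigma_j,
\]
which has norm $\mathcal O(K^{1+\rho})$. Sum this bound over dyadic intervals.
\end{proof}

\begin{remark}[Size of the constant]\label{rem:const}
Take $\gamma=\frac12$ in Theorem~\ref{thm:main}(c), and let $\Theta\ge2$ bound the following quantities:
\begin{itemize}
\item $n$, $a$, $1/a$, and the norms of $C,b,X^0,y^0,X^\circ,y^\circ,X^*,y^*$ and all $\Delta^k$;
\item the reciprocals of the smallest positive eigenvalues of $X^\circ$, $S(y^\circ)$, $X^*$ and $S^*$;
\item the reciprocals of the smallest singular values of $v\mapsto\A^T(v)Q$ and of $\A$ restricted to $\{D\in\mathbb S^n:D=QDQ\}$.
\end{itemize}
In the proof, each $c$, each $1/\kappa$, the window length $T$ and each threshold for ``large $k$'' is bounded by a fixed polynomial in $\Theta$ and the preceding constants. The iterates before these thresholds are also polynomially bounded. Indeed, \eqref{energy} at $(X^*,y^*)$ gives $E_{k+1}\le E_k+c(1+\sqrt{E_{k+1}})$ for every $k$, so $\sqrt{E_k}$ grows at most linearly. Hence $\err(\bar X^K)\le\Theta^{\mathcal O(1)}/K$ for all $K\ge1$ and all $r$.
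\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}
\ThLower*
\begin{proof}
We keep the notation of the previous proof.

\medskip\noindent\textbf{Part (a).}
We have $X^k=\frac{k+1}2\bar X^k-\frac{k-1}2\bar X^{k-1}$. This is an affine combination, and $\err$ is a norm of an affine function of $X$. Therefore
\[
\err(X^k)\le\tfrac{k+1}2\err(\bar X^k)+\tfrac{k-1}2\err(\bar X^{k-1}).
\]
If $K\err(\bar X^K)\to0$, then $\err(X^k)\to0$. By \eqref{obj} and \eqref{trace}, which do not involve the stepsizes, the sequence $X^k$ is bounded. Any cluster point is a primal solution of rank at most $r$, a contradiction.

\medskip\noindent\textbf{Part (b).}
Let $p=(3,1)^T/\sqrt{10}$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. In \eqref{hard},
\[
C=e_2e_2^T\otimes I,\qquad\A(X)=(p\otimes I)^TX(p\otimes I),\qquad\A^T(y)=pp^T\otimes y,\qquad b=I.
\]
The map $\A\A^T$ is the identity, and Assumption~\ref{ass} holds with $X^\circ=I$ and $y^\circ=I$. The only feasible matrix with objective value zero is $X^*=\frac{10}9e_1e_1^T\otimes I$. The equation $S(y)X^*=0$ forces $y=0$. So both solutions are unique, $S^*=C$, and strict complementarity holds.

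By \eqref{split}, $(D^k+\alpha_kS(y^k))X^{k+1}=0$. Multiply on the left by the block row $(I,-3I)$, which annihilates the range of $\A^T$. The first block of the result is
\[
(D^kX^{k+1})_{11}=3(D^kX^{k+1})_{21}+3\alpha_kX^{k+1}_{21}.
\]
By \eqref{blocks} and \eqref{fast}, the iterates are bounded and the second block row of $X^k$ has norm $\mathcal O(\sqrt{s_k})$. Hence
\[
\norm{D^k}^2+\norm{X^{k+1}}^2-\norm{X^k}^2=2\tr(D^kX^{k+1})\lesssim\alpha_k\big(\sqrt{s_k}+\sqrt{s_{k+1}}\big).
\]
Summing gives
\begin{equation}\label{move}
\sum_{k=K}^{2K-1}\norm{D^k}^2\lesssim1+\alpha_K\sum_{k=K}^{2K}\sqrt{s_k}.
\end{equation}

Every matrix of rank at most $r$ is at distance at least $1$ from $X^*$. By \eqref{window}, we can fix $T$ so that $\norm{\hat X^k-X^*}\le\frac12$ for large $k$. Then $\norm{X^{k+1}-\hat X^k}\ge\frac12$, so each such window contains a step with $\norm{D^j}\ge1/(2T)$. The left-hand side of \eqref{move} is therefore at least $\kappa K$ for large $K$. By the Cauchy-Schwarz inequality,
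\[
\sum_{k=K}^{2K}s_k\ge\kappa K/\alpha_K^2.
\]
Since $s_k=\ip C{X^k}$ and $f^*=0$, both $\err(\bar X^{2K})$ and $\err(\bar X^{2K+1})$ are at least $\kappa/\alpha_K^2$.

\medskip\noindent\textbf{Part (c).}
For $\xi>0$, the $2\times2$ matrix $W=\xi pp^T-\alpha e_2e_2^T$ has negative determinant. Its positive part is thus $\lambda xx^T$, with $\lambda>0$ and $\norm x=1$. Put $\nu=(p^Tx)^2$. The product $\lambda\nu$ is continuous in $\xi$, tends to $0$ as $\xi\to0$, and tends to infinity as $\xi\to\infty$. Choose $\xi$ so that $\lambda\nu=2$. The eigenvector equation gives
\[
\frac{x_2}{x_1}=\frac\lambda{3(\lambda+\alpha)}\in\big(0,\tfrac13\big).
\]
So the line through $x$ lies between those through $e_1$ and $p$, and $\nu\ge\frac9{10}$.

Let $P_0$ and $P_1$ be complementary coordinate projectors of rank $r$ in $\mathbb R^{2r}$, with indices read modulo $2$. We claim that
\[
X^k=\lambda xx^T\otimes P_k,\qquad y^k=(3P_k-\xi I)/\alpha
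\]
is an orbit of the algorithm. We have $g^k=P_k-P_{k+1}$, so $\alpha(y^{k+1}-y^k)=3g^{k+1}=2g^{k+1}-g^k$. This is the dual update. For the primal update,
\[
X^k-\alpha S(y^k)=W\otimes P_{k+1}+\big(W+\lambda xx^T-3pp^T\big)\otimes P_k.
\]
Since $W\preceq\lambda xx^T$ and $3=\frac32\nu\lambda$,
\[
\lambda I-\big(W+\lambda xx^T-3pp^T\big)\succeq\lambda\big(I-2xx^T+\tfrac32\nu pp^T\big).
\]
The matrix in parentheses on the right has trace $\frac32\nu>0$ and determinant $\frac32\nu(2\nu-1)-1\ge\frac2{25}$, so it is positive definite. Thus the $r$ largest eigenvalues of $X^k-\alpha S(y^k)$ equal $\lambda$, and all the others are smaller. Its rounded projection is $\lambda xx^T\otimes P_{k+1}=X^{k+1}$, which proves the claim. Every iterate has objective value $r\lambda x_2^2>0=f^*$, and so does every average.
\end{proof}

\end{document}
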